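# The Languages That Error-Driven Constraint Demotion Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

In Optimality Theory a grammar is a total ranking of constraints. Error-Driven Constraint Demotion (EDCD) searches the larger space of stratified hierarchies, pooling the marks of tied constraints. It learns every totally ranked language with quadratically many errors. This paper asks which other languages it learns.

EDCD is shown to simulate computations on specially constructed finite languages. Each is generated by a hierarchy with two strata, and has two candidates per input, at most one mark per constraint on each candidate, and no ties between candidates. If vacated strata are deleted, deciding whether EDCD learns such a language is PSPACE-complete. Some of the languages are learned in every order of presentation, but only after exponentially many errors. Others are learned with probability one from uniformly random data, but the expected number of errors is doubly exponential. If vacated strata are kept, there is one fixed language for which the probability of learning from uniformly random data is uncomputable.

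## 1. Introduction

In Optimality Theory (Prince and Smolensky 1993), the possible languages are those given by total rankings of the constraints. Tesar (1995, §4.6.3) proposed that this restriction follows largely from learning. His learner entertains hierarchies with tied constraints, but it takes each observed description to be the only optimal one, and so it abandons any hierarchy under which descriptions with different marks tie for optimality. On this account, the possible languages are the ones on which the learner settles.

Tesar proved that EDCD settles on every totally ranked language over $N$ constraints within $N(N-1)/2$ errors (§4.5.4). He left open whether it can settle on a language that has no tied outputs and fits no total ranking (§4.6.1). A small example shows that it can. The account therefore depends on a larger problem.

**(1)** The membership problem: deciding whether a given language is one that EDCD learns.

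### 1.1 Error-Driven Constraint Demotion

**(2) Def.** A *system* consists of finitely many constraints and finitely many inputs. Each input has two candidates, the observed one and its competitor. The observed candidates make up the *language*. The *datum* of an input is the vector

$$d(C)=(\text{marks of } C \text{ on the competitor})-(\text{marks of } C \text{ on the observed candidate}).$$

Every datum is assumed to have a positive entry. Different inputs may have the same datum.

**(3) Def.** A *hierarchy* gives each constraint an *offset* in $\{0,1,2,\dots\}$, with smaller offsets higher. Constraints with equal offsets form a *stratum*. A datum is *satisfied* if its sum over some stratum is nonzero and the highest such sum is positive. Otherwise it is *active*. A hierarchy *generates* the language if it satisfies every datum.

This is Tesar's pooling of marks within strata (§4.5.1).

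**(4) Def.** EDCD starts from the hierarchy $H_0$, in which every offset is 0. Presenting a satisfied datum changes nothing. Presenting an active datum $d$ is an *error*. In that case, let $m$ be the least offset of a constraint with $d(C)>0$. Every constraint with $d(C)<0$ and offset at most $m$ is demoted to offset $m+1$.

A demotion can vacate a stratum. Under the *closed* convention, empty strata are then deleted and the rest renumbered, so that a hierarchy is always an ordered partition. Under the *open* convention, offsets are left alone, as they are when ranking values are stored as numbers (e.g., Magri 2012).

**(5) Def.** A *text* is a sequence of inputs in which each occurs infinitely often. The *random text* draws inputs independently and uniformly. EDCD *learns* from a text if it makes finitely many errors. Its last hierarchy then generates the language.

All the lower bounds hold for a narrow class of systems.

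**(6) Def.** A system is *simple* if:

- (a) no constraint gives any candidate more than one mark;
- (b) the entries of each datum have a nonzero total;
- (c) the language is generated by $\{s\}\gg\{\text{all other constraints}\}$, for some constraint $s$;
- (d) no total ranking generates the language.

Any data with entries in $\{-1,0,1\}$ can be realized so as to meet (a). By (b), no hierarchy makes two candidates tie. The learner's assumption of a unique optimum is thus always correct, and the variants of EDCD in Tesar's §4.5.2 coincide.

### 1.2 Overview

Section 2 gives the small example. Section 3 shows how to program EDCD through its data. Sections 4 and 5 derive three results for simple systems.

- Under the closed convention, the membership problem is PSPACE-complete, whether learning is required from every text, from some text, or with probability one (Theorem 16).
- Under either convention, successful learning can take $2^{\Omega(N)}$ errors on every text, or $2^{2^{\Omega(N)}}$ expected errors on the random text (Theorem 17).
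- Under the open convention, the probability of learning one particular language from the random text is uncomputable (Theorem 23).

Section 6 discusses related work, and Section 7 concludes.

## 2. Learning Without a Total Ranking

### 2.1 An Example

Take three constraints $C_1,C_2,C_3$ and the data

$$d_1=(-2,3,1),\qquad d_2=(3,-2,1),\qquad d_3=(1,1,-1).$$

No total ranking generates this language, because $d_i$ is active when $C_i$ is alone on top. No ties arise, because each total is nonzero. Table 1 lists the hierarchies in which $C_1$ is not below $C_2$. The other five are mirror images, obtained by exchanging $C_1$ with $C_2$ and $d_1$ with $d_2$.

**Table 1. EDCD on three constraints (closed convention)**

| | Hierarchy | Active datum | Result of the error |
|---|---|---|---|
| a | $\{C_1,C_2,C_3\}$ | none | |
| b | $\{C_1,C_2\}\gg C_3$ | none | |
| c | $C_3\gg\{C_1,C_2\}$ | $d_3$ | b |
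| d | $\{C_1,C_3\}\gg C_2$ | $d_1$ | c |
| e | $C_1\gg\{C_2,C_3\}$ | $d_1$ | mirror of d |
| f | $C_1\gg C_2\gg C_3$ | $d_1$ | mirror of e |
| g | $C_1\gg C_3\gg C_2$ | $d_1$ | c |
| h | $C_3\gg C_1\gg C_2$ | $d_3$ | e |

EDCD learns this language from every text and every starting hierarchy, within four errors. It therefore learns it even after a finite stretch of corrupted input. This answers Tesar's question.

### 2.2 Vacated Strata

The two conventions agree on the languages covered by Tesar's theorem.

**(7) Lemma.** If a total ranking generates the language, EDCD never leaves an empty stratum above an occupied one.

*Proof.* Consider the first time this happens, with offset $j$ empty. Among the constraints with offset greater than $j$, let $C$ be highest in the total ranking. When $C$ was last demoted, every positive entry of the datum responsible had offset at least $j$. All of those constraints now have offset greater than $j$. One of them outranks $C$ in the total ranking, since that ranking satisfies the datum. This contradicts the choice of $C$. ∎

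## 3. Programming the Learner

### 3.1 The Main Idea: Walkers

Given the contradictory demands $C_1\gg C_2$ and $C_2\gg C_1$, Constraint Demotion makes the two constraints leapfrog forever. The pair walks down the hierarchy.

A larger group of constraints can walk in the same way while carrying a state, recorded by which member is out of step with the rest. Pooling lets two groups interact. A datum can sum to $+1$ on the upper group and to $-2$ on the lower one. It is satisfied while the groups are apart, and becomes active when they occupy the same stratum. The resulting demotion changes both states at once.

### 3.2 Formal Definition of Walker Programs

**(8) Def.** A *walker program* has a finite set of walkers, with an acyclic relation *follows*. Each walker $X$ has a finite set $Q_X$ of at least three states, one of them initial. The program lists moves of two kinds.

- A *solo move* names one walker, with an old and a new state.
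- A *joint move* names two walkers, one following the other, with an old and a new state for each.

Every walker takes part in at least one listed move. The *guards* of a move are the non-participants that are followed by a participant.

**(9) Def.** A *configuration* gives each walker $X$ a state and an integer position $x_X$, with $x_X\le x_Y$ whenever $X$ follows $Y$. Initially all positions are 0. A move is *permitted* if its participants have the old states and a common position $x$, and all its guards have positions greater than $x$. Performing it gives the participants their new states and position $x+1$.

A permitted move preserves the inequalities on positions.

### 3.3 The Constraints and the Data

There is one special constraint $s$. A walker $X$ with $k$ states receives $6k+1$ constraints of its own:

- one *tag*;
- $2k$ *labels* $(q,\pi)$, for $q\in Q_X$ and a parity $\pi\in\{0,1\}$;
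- $4k$ *legs* $e_{\pi,i}$, for $\pi\in\{0,1\}$ and $1\le i\le 2k$.

For a label $\alpha=(q,\pi)$, let $S(\alpha)$ be the list $\alpha,e_{\pi,1},\dots,e_{\pi,2k}$.

**(10) Def.** A hierarchy *represents* $X$ at position $x$ with label $\alpha=(q,\pi)$, and so in state $q$, if:

- all constraints of $X$ outside $S(\alpha)$ have offset $x$;
- an initial part of the list $S(\alpha)$ has offset $x+1$;
- the remainder of that list has offset $x-1$.

Either part may be empty. The walker is *ready* if the remainder is empty. A hierarchy represents a configuration if it represents every walker in it.

**Table 2. A move from label $\alpha$ to label $\alpha'$**

| | Offset $x$ | Offset $x+1$ | Offset $x+2$ |
|---|---|---|---|
| Ready at $x$ | all but $S(\alpha)$ | $S(\alpha)$ | |
| After the move | $S(\alpha')$ | all but $S(\alpha')$ | |
| Ready again | | all but $S(\alpha')$ | $S(\alpha')$ |

For labels $\alpha,\alpha'$ of opposite parity and $\sigma\in\{-2,-1,1\}$, define a vector $V_X(\alpha,\alpha',\sigma)$. It is:

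- $+1$ on $\alpha$, and on the last $2k-1+\sigma$ legs of each parity;
- $-1$ on the tag, and on the $2k-2$ labels other than $\alpha$ and $\alpha'$;
- 0 elsewhere.

Note that $3\le 2k-1+\sigma\le 2k$.

**(11) Def.** The data of a walker program are as follows. Entries not mentioned are 0.

- (a) The *starter* is $+1$ on $s$. For each walker, with initial state $q_0$, it is $-1$ on all of $S((q_0,0))$.
- (b) Each label or leg $C$ has a *recovery datum*. It is $-1$ on $C$, and $+1$ on that walker's tag and on all its labels other than $C$. If $C=e_{\pi,i}$, it is also $+1$ on $e_{\pi,1},\dots,e_{\pi,i-1}$.
- (c) Each move has one *move datum* for every choice of a parity $\pi$ for each participant. For a participant with old state $q$ and new state $q'$, put $\alpha=(q,\pi)$ and $\alpha'=(q',1-\pi)$. A solo move of $X$ uses $V_X(\alpha,\alpha',-1)$. A joint move in which $X$ follows $Y$ uses
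$$V_X(\alpha_X,\alpha'_X,+1)+V_Y(\alpha_Y,\alpha'_Y,-2).$$
In both cases the datum is also $+1$ on the tag of each guard.

### 3.4 Formal Analysis

In the next two lemmas, the hierarchy represents a configuration.

**(12) Lemma.** Let $X$ have position $x$ and label $\alpha$. The recovery datum of a constraint $C$ of $X$ is active exactly when $C$ is the first member of $S(\alpha)$ at offset $x-1$. An error on it demotes $C$ to offset $x+1$.

*Proof.* The datum has one entry $-1$ and at least two entries $+1$. So it is active exactly when $C$ is strictly above all its positive entries. The tag is at offset $x$, so $C$ must be at $x-1$. The positive entries that could also be at $x-1$ are precisely the earlier members of $S(\alpha)$. When none of them is there, the highest positive entry has offset $x$. ∎

**(13) Lemma.** A move datum is active exactly when the move is permitted and its participants are ready, with the old labels that the datum names. An error on it performs the move, as in the second row of Table 2.

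*Proof.* First evaluate $V_X(\alpha,\alpha',\sigma)$ when $X$ has position $x$ and label $\beta$.

(i) The sum over all of $S(\beta)$ is positive, because at least three legs contribute $+1$ and the label contributes at least $-1$. The sum over a shorter nonempty final part of $S(\beta)$ is also positive, because that part consists of legs and includes the last one.

(ii) If $\beta=\alpha$, the sum at offset $x$ is $(2k-1+\sigma)-1-(2k-2)=\sigma$. If $\beta\ne\alpha$, the sum is at least $\sigma+1$. The legs contribute as before, but the stratum now contains $\alpha$, whose entry is $+1$, in place of $\beta$, whose entry is at most 0.

Now take a move datum. Call the only participant of a solo move, or the followed participant of a joint move, the *leader*. Let $x$ be its position. Let $m\le x$ be the least offset occupied by a constraint of a participant or by the tag of a guard.

Suppose $m<x$. A guard present at $m$ contributes $+1$. If the leader is present at $m$, it is not ready, and contributes a positive sum by (i). If the follower is present, $m$ is its highest stratum, and it contributes a positive sum by (i), or by (ii) with $\sigma=1$. Hence the datum is satisfied.

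Suppose $m=x$. The follower's position is at most $x$, so every participant is ready at position $x$. Every guard has position at least $x$. The values of $\sigma$ add up to $-1$. By (ii), the sum at offset $x$ is $-1$ if the labels are the named ones and no guard is at $x$. Otherwise the sum is at least 0. In that case the datum is satisfied, since the sum at offset $x+1$ is positive by (i).

This proves the first claim, because the stated conditions imply $m=x$.

When the datum is active, the legs of the new parity include positive entries at offset $x$. So each participant's tag, and its labels other than $\alpha$ and $\alpha'$, are demoted to $x+1$. There they join $S(\alpha)$, leaving exactly $S(\alpha')$ at offset $x$. ∎

**(14) Theorem.** The data of a walker program form a simple system with $1+\sum_X(6|Q_X|+1)$ constraints, constructible in polynomial time. Under either convention, the first error of EDCD produces the initial configuration, with all walkers ready. From then on the hierarchy represents a configuration, and the active data are exactly the following:

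- (a) one move datum for each permitted move whose participants are ready;
- (b) one recovery datum for each walker that is not ready.

An error of type (a) performs the move. Each participant $X$ is then ready again after $2|Q_X|+1$ errors on its recovery data. Under the closed convention positions may also be renumbered. This preserves their order and equalities, and increases no distance.

*Proof.* All entries lie in $\{-1,0,1\}$. The starter has a negative total. Recovery data have positive totals. So do move data, since the total of $V_X(\alpha,\alpha',\sigma)$ is $2k+2\sigma\ge2$. This gives (6a) and (6b). It also gives (6c), because only the starter involves $s$.

Every constraint other than $s$ has entry $-1$ in some recovery or move datum. In a total ranking, the highest such constraint makes that datum active. This gives (6d).

At $H_0$ only the starter is active, and it produces the initial configuration. The constraint $s$ is never demoted and stays strictly above the starter's negative entries, so the starter is never active again. The remaining claims follow by induction from (12) and (13). Deleting empty strata does not disturb (10), since adjacent occupied strata stay adjacent. ∎

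## 4. Complexity

### 4.1 Simulating a Turing Machine

**(15) Lemma.** Fix a Turing machine, possibly nondeterministic, that never leaves its input cells. From an input of length $n$, one can construct in polynomial time a simple system with $O(n)$ constraints that has the following properties under either convention.

- (a) On every text, EDCD traces a computation of the machine, with at least one error per step. It learns exactly when that computation halts.
- (b) On the random text, each choice between two transitions is made by a fair coin.

*Proof.* Use a *head* walker and $n$ *cell* walkers, all following the head. A cell's state is a tape symbol. The head's state is a machine state together with the index of the scanned cell. Pad the state sets to size three if necessary.

Each cell has solo moves that keep its symbol. The head has no solo moves. For each machine transition at cell $i$, there is a joint move of the head and cell $i$ that carries it out. By (14), the joint moves performed trace a computation.

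Between joint moves there are only finitely many errors. Each solo move reduces the total distance from the cells to the head, nothing increases that distance, and each move is followed by finitely many recoveries. So EDCD learns if the computation halts.

Conversely, suppose EDCD learns. In its last hierarchy no datum is active. Thus all walkers are ready, every cell is level with the head, and no joint move applies. The machine has halted.

For (b), the data of two competing transitions are active in the same configurations, and are equally likely to be presented. ∎

### 4.2 Computational Complexity

**(16) Theorem.** Under the closed convention, each of the following questions about a system is PSPACE-complete:

- (a) Does EDCD learn from every text?
- (b) Does it learn from some text?
- (c) Does it learn from the random text with probability one?

Each is PSPACE-hard for simple systems, under either convention.

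*Proof.* The truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer 1973) and decidable in deterministic linear space. Take a deterministic machine that stays within its suitably padded input, halts on true formulas, and loops on false ones. By (15), EDCD learns from every text if the formula is true, and from none if it is false. The random text is a text with probability one, so all three questions are hard.

For membership, consider the finite graph whose vertices are the closed hierarchies, with one outgoing edge per input. Vertices have polynomial size, and edges can be computed in polynomial time. Call a vertex *final* if no datum is active there.

The answer to (b) is yes exactly when a final vertex is reachable from $H_0$. The answer to (c) is yes exactly when a final vertex is reachable from every vertex reachable from $H_0$.

The answer to (a) is no exactly when some reachable vertex lies on a closed walk that uses every input and contains an error. Repeating such a walk gives a text on which learning fails. Conversely, a failing run visits some vertex infinitely often, and so contains such a walk.

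Paths and walks can be guessed one edge at a time in polynomial space. Nondeterministic polynomial space equals PSPACE (Savitch 1970), so all three conditions can be tested in PSPACE. ∎

### 4.3 Data Complexity

**(17) Theorem.** For every $n$, there are two simple systems with $O(n)$ constraints such that, under either convention:

- (a) EDCD learns the first from every text, always making at least $2^n$ errors;
- (b) EDCD learns the second from the random text with probability one, making at least $2^{2^n-1}$ errors in expectation.

*Proof.* For (a), apply (15) to a machine that counts from 0 to $2^n-1$ in binary and halts. The starter contributes one further error.

For (b), let the machine choose after each increment between going on and restarting from 0. Each attempt to finish succeeds independently with probability $2^{-(2^n-1)}$, and costs at least one error. ∎

There are at most $N^N$ closed hierarchies. For large $n$, the learner in (b) succeeds, but its expected number of errors far exceeds the number of hierarchies there are to try.

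## 5. The Probability of Learning

Throughout this section the open convention is in force.

### 5.1 The Main Idea: Distances as Counters

When empty strata are kept, the distance between two walkers can store an unbounded number. On the random text, a walker travels at an average speed set by the frequency of its data. Walkers with different speeds can use their meetings to multiply a distance by 8.

The motion is noisy, so counters are stored as logarithms of ratios of distances. All distances are also enlarged at every step of the computation. The relative noise then shrinks geometrically, and its total effect can be kept small.

Fix a two-counter machine $M$ for which it is undecidable, given $a\ge1$, whether $M$ halts from counter values $(a,0)$. Such a machine exists (Minsky 1967). A step of $M$ may test the counters for zero, and changes each by at most one.

### 5.2 The Program

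There are five walkers $W_1,\dots,W_5$, with $W_i$ following $W_{i+1}$. They have the same set of $k$ states. One state, *stop*, has no moves. Every other state names a *signal* carried by the walker, and a *speed* in $\{1,10,17,19\}$. The signals are the origin, the shuttle, and three markers $R_0,R_1,R_2$. The shuttle also has a finite memory, which includes the current instruction of $M$.

Every state other than stop has a solo move to itself. Adjacent walkers have one joint move for each pair of states in which the follower is strictly faster, and no others. Unless specified below, this move exchanges their states, so that the signals pass each other.

Initially $W_1,\dots,W_5$ carry the origin, the shuttle, $R_2$, $R_0$ and $R_1$. The shuttle has speed 19 and the others have speed 10.

In the *ideal motion*, signals travel continuously at exactly their speeds, and joint moves occur at the instant of meeting. Distances are measured from the origin, whose speed is always 10. The relative speeds are then $-9$, $0$, $7$ and $9$.

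**(18) Def.** To *stretch* $R_i$, the shuttle makes four trips at relative speed $\pm9$.

1. It goes out to $R_i$, and sets $R_i$ moving at relative speed 7.
2. It returns to the origin.
3. It catches $R_i$, and brings it to relative rest.
4. It returns to the origin.

At the end of each trip the shuttle reverses, without passing the signal it has met.

Suppose $R_i$ starts at distance $r$. At time $t$ after it is set moving, it is at $r+7t$, while the shuttle on its third trip is at $9t-r$. They meet when $t=r$. So a stretch takes $R_i$ to distance $8r$.

**(19) Def.** The markers *encode* counter values $(a_1,a_2)$ at scale $\rho$ if the distances of $R_0,R_1,R_2$ are

$$4\rho\lambda_0,\qquad 8^{a_1}\rho\lambda_1,\qquad 2\cdot8^{a_2}\rho\lambda_2,\qquad\text{with every }|\lambda_i-1|\le10^{-3}.$$

Counter $i$ is thus zero exactly when $R_i$ is nearer the origin than $R_0$.

Each step of $M$ is carried out in one *round*. The shuttle first stretches $R_0$, remembering which markers it passes on the first trip. This settles the zero tests, and so determines the next instruction and the counter changes $\delta_1,\delta_2\in\{-1,0,1\}$. The shuttle then stretches $R_0$ twice more, $R_1$ exactly $3+\delta_1$ times, and $R_2$ exactly $3+\delta_2$ times.

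An ideal round produces the new counter values at scale $8^3\rho$, with the same $\lambda_i$. It has at most 10 stretches, each with at most 14 meetings.

If the instruction is to halt, the shuttle instead runs outward and enters the state stop on passing the third marker. Then $W_5$ never moves again. The other walkers cannot overtake it, so only finitely many errors remain.

**(20) Lemma.** In an ideal round that starts from an encoding at scale $\rho$, whenever two adjacent walkers meet, every other adjacent pair is at least $\rho/50$ apart.

*Proof.* Up to the factors $\lambda_i$, the markers rest at distances $2^l\rho$ with $l\ge0$. Different markers have different values of $l$ modulo 3. The claim is therefore clear except at meetings strictly inside the motion of a marker $R_i$ from $r$ to $8r$.

During the second trip, such a meeting has the shuttle at distance at most $0.51r$, and $R_i$ between $1.3r$ and $1.8r$. No other marker lies between $0.51r$ and $1.99r$, so the claim holds.

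During the third trip, the shuttle's distance $y$ and the distance $z$ of $R_i$ satisfy $16r+7y-9z=0$. At a meeting before the end of the trip, $y\le4.01r$, so $z-y>0.8r$.

Let $y'$ and $z'$ be distances of resting signals, at least one of them below $8r$. When all $\lambda$'s equal 1,

$$|16r+7y'-9z'|\ge r/4,$$

with equality at $y'=r/4$ and $z'=2r$. Allowing for the $\lambda$'s leaves at least $r/5$. So when the shuttle is at $y'$, the marker $R_i$ is at least $r/45$ from $z'$. When $R_i$ is at $z'$, the shuttle is at least $r/35$ from $y'$. Finally, $r\ge0.999\rho$. ∎

### 5.3 The Frequencies

Let each input be presented at the times of an independent Poisson process of rate $1/57$. The resulting sequence of inputs is the random text. Take the system of (14), and duplicate inputs so that:

- each recovery datum has rate $20(2k+1)$;
- each solo datum of speed $v$ has rate $20v/(20-v)$.

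These rates are integer multiples of $1/57$. Joint data are not duplicated. The result is a fixed simple system $U$.

A full recovery takes mean time $1/20$. A walker of speed $v$ that is not held up therefore makes solo moves at independent intervals, with finite variance and mean

$$\frac1{20}+\frac{20-v}{20v}=\frac1v .$$

### 5.4 Formal Analysis

All constants below depend only on $U$.

**(21) Lemma.** There is a constant $K$ with the following property. Let $D\ge1$ and $\varepsilon=D^{2/3}$. Suppose that at time 0 the walkers, ready or not, have positions $x_1\le\dots\le x_5$ and speeds $v_1,\dots,v_5$. Put $\xi_i(t)=x_i+v_it$. Assume that for some $j$ and some $\tau\in[0,D]$,

$$v_j>v_{j+1},\qquad \xi_j(\tau)=\xi_{j+1}(\tau),\qquad \xi_{i+1}(\tau)-\xi_i(\tau)\ge K\varepsilon\quad(i\ne j).$$

Then, with probability at least $1-KD^{-1/3}$, the next joint move is made by $W_j$ and $W_{j+1}$, and it leaves every $W_i$ within $K\varepsilon$ of $\xi_i(\tau)$.

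*Proof.* Take $K\ge500$. The claim is vacuous for $D\le K^3$, so $D$ may be assumed large. Consider the process in which joint data are ignored, and write $x_i(t)$ for its positions. It agrees with the true process until an active joint datum is first presented.

*Step 1: free motion.* Call $W_i$ *blocked* when it is ready and level with $W_{i+1}$. Give each walker a clock that stops while it is blocked. Waiting times are memoryless, so on this clock its solo moves form a renewal process with mean interval $1/v_i$, apart from a possibly shorter first interval.

Apply Kolmogorov's maximal inequality to the first $O(D)$ intervals. Except with probability $O(D/\varepsilon^2)=O(D^{-1/3})$, each $W_i$ makes within $\varepsilon$ of $v_iu$ moves in the first $u$ units of its own time, for every $u\le2D$. Assume that this holds.

*Step 2: blocking.* Put $m_i(t)=\min_{l\ge i}\xi_l(t)$. For $t\le2D$,

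$$m_i(t)-(11-2i)\varepsilon\ \le\ x_i(t)\ \le\ m_i(t)+\varepsilon. \tag{$*$}$$

The upper bound holds because $x_i(t)\le x_l(t)\le\xi_l(t)+\varepsilon$ for every $l\ge i$.

The lower bound is proved by downward induction on $i$. If $W_i$ has never been blocked, then $x_i(t)\ge\xi_i(t)-\varepsilon$. This covers $i=5$. Otherwise, let $u$ be the supremum of the times up to $t$ at which it was blocked. Then

$$x_i(t)\ge m_{i+1}(u)-(9-2i)\varepsilon+v_i(t-u)-2\varepsilon.$$

Write $m_{i+1}(u)=\xi_l(u)$ with $l>i$. If $v_l\le v_i$, then $\xi_l(u)+v_i(t-u)\ge\xi_l(t)$. If $v_l>v_i$, then $\xi_l(u)\ge\xi_i(u)$, and so $\xi_l(u)+v_i(t-u)\ge\xi_i(t)$. Either way $(*)$ follows.

In particular, $W_i$ and $W_{i+1}$ are not level when $m_{i+1}-m_i>10\varepsilon$.

*Step 3: no other joint move.* On $[0,\tau]$ the lines $\xi_i$ keep their order, so $m_i=\xi_i$ there. Let $J=[\tau-10\varepsilon,\ \tau+22\varepsilon]\cap[0,\infty)$.

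Before $J$, the pair $j,j+1$ is not level, since its closing speed is at least 1. Any other pair with a faster follower has a gap $\xi_{i+1}-\xi_i$ of at least $K\varepsilon$ throughout $[0,\tau]$. The remaining pairs have no joint move.

Every $m_i$ has slopes between 1 and 19. So during $J$, every gap $m_{i+1}-m_i$ with $i\ne j$ is at least $(K-18\cdot22)\varepsilon>10\varepsilon$.

Up to the end of $J$, then, only the pair $j,j+1$ can have an active joint datum, and only during $J$. Its guard, if it has one, is strictly ahead throughout $J$.

*Step 4: the intended move occurs.* At $t^*=\tau+21\varepsilon$,

$$x_j(t^*)\le\xi_{j+1}(t^*)+\varepsilon\le\xi_j(t^*)-20\varepsilon.$$

Since $v_j\le19$, Step 1 shows that $W_j$ has by then been blocked for a total time of at least $\varepsilon$.

Start a trial when $W_j$ is first blocked. Start each later trial at the first blocked moment at least one time unit after the previous start. At least $\varepsilon$ trials start by time $t^*$, and these lie within $J$.

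A trial succeeds if, within one time unit, the next data presented are the outstanding recovery data of $W_{j+1}$, in order, followed by the datum of the joint move. Given the past, and without conditioning on Step 1, a trial succeeds with probability at least some constant $\kappa>0$. So the probability that the first $\lceil\varepsilon\rceil$ trials all occur and fail is at most $(1-\kappa)^{\varepsilon}=O(D^{-1/3})$.

Outside the two exceptional events, the intended joint move is the first, and occurs during $J$. By $(*)$, it leaves each $W_i$ within $9\varepsilon+19\cdot22\varepsilon+1\le K\varepsilon$ of $\xi_i(\tau)$. ∎

**(22) Lemma.** From $a\ge1$ one can compute a finite sequence $w_a$ of inputs of $U$ with the following property. Given that the random text begins with $w_a$, EDCD learns with probability at least $2/3$ if $M$ halts from $(a,0)$, and at most $1/3$ otherwise.

*Proof.* Let $Z$ be a large integer constant. For round $n=0,1,2,\dots$, put

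$$\rho_n=8^{3n}(4^{a+5}Z)^3,\qquad D_n=8^{a+n+5}\rho_n,\qquad \varepsilon_n=D_n^{2/3}.$$

Then $\varepsilon_n/\rho_n=2^{-n}/Z$ and $D_n^{-1/3}\le 8^{-n}/Z$.

The sequence $w_a$ presents the starter. It then presents solo and recovery data that advance $W_5$, $W_4$ and $W_3$, in turn, to positions $8^a\rho_0$, $4\rho_0$ and $2\rho_0$. This encodes $(a,0)$ at scale $\rho_0$, with every $\lambda_i=1$.

Suppose round $n$ begins with the correct counter values encoded at scale $\rho_n$. Compare it with the ideal round started from the same positions. The counters are at most $a+n$. So all distances in that ideal round, and hence all times between its meetings, are below $0.6D_n$.

Assume that after some number of meetings the states agree, and the actual gaps are within $O(\varepsilon_n)$ of the ideal ones. Draw the lines $\xi_i$ from the actual positions. The lines of the pair due to meet next cross within $O(\varepsilon_n)$ of the ideal waiting time. By (20), the other gaps are then at least $\rho_n/50-O(\varepsilon_n)$, which exceeds $K\varepsilon_n$ for large $Z$.

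Lemma (21) therefore applies, by the strong Markov property. Except with probability $KD_n^{-1/3}$, the correct joint move comes next and the discrepancy is again $O(\varepsilon_n)$. A round has at most 140 meetings, so the implied constants stay bounded, independently of $n$, $a$ and $Z$.

Round $n$ thus fails with probability $O(8^{-n}/Z)$. Otherwise it simulates one step of $M$ and changes each $\lambda_i$ by $O(2^{-n}/Z)$. Choose $Z$ so that the failure probabilities sum to at most $1/3$, and the changes in each $\lambda_i$ sum to at most $10^{-3}$. With probability at least $2/3$, every round is then correct. On that event EDCD makes finitely many errors exactly when $M$ halts. ∎

**(23) Theorem.** Under the open convention, the probability $p$ that EDCD, starting from $H_0$, learns the language of the simple system $U$ from the random text is not a computable real number.

*Proof.* Let $p_T$ be the probability that no datum is active after $T$ presentations. These numbers are rational and computable, and they increase to $p$.

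Suppose $p$ were computable. Given $a$, let $q>0$ be the probability that the text begins with $w_a$. Search for $T\ge|w_a|$ with $p-p_T<q/3$. Compute the conditional probability $c$, given $w_a$, that no datum is active after $T$ presentations.

The conditional probability of learning lies in $[c,\ c+1/3)$. By (22), $M$ halts from $(a,0)$ exactly when $c>1/3$. This contradicts the choice of $M$. ∎

## 6. Other Work on Constraint Demotion and Simulation

The convergence theorems of Tesar (1995), Tesar and Smolensky (1998) and Magri (2012) assume data consistent with a total ranking. Magri (2016) extends the analysis to such data mixed with noise.

The closest study of pooling is Boersma (2009). He shows that, even on consistent data, EDCD can stop at a stratified hierarchy without having found a correct total ranking. He repairs this by resolving ties through permutation of the tied constraints. The present results concern the original algorithm, on languages for which no total ranking exists. They do not apply to the repaired algorithm.

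Chatziafratis, Roughgarden and Wang (2019) show that online gradient descent can carry out polynomial-space computations when its examples are repeated in a fixed order. The idea of treating a learning rule as a computer is shared with that work. The simulation in Section 4 holds for every text.

Several ingredients of Section 5 are borrowed. Durand-Lose (2005) simulates counter machines by colliding signals of constant speed. Di Luna et al. (2020) use a particle shuttling between markers to operate registers. Soloveichik et al. (2008) make the error probabilities of a stochastic simulation summable by increasing its scale as it runs. Step 2 of Lemma (21) is the usual argument for queues in tandem. The contribution here is to realize such machinery with the unmodified demotion rule and single marks.

## 7. Conclusions

### 7.1 What Has Been Shown

The assumption of a unique optimal description does not confine EDCD to total rankings. Even among two-stratum languages with single marks and no ties, the set it learns under the closed convention is PSPACE-complete. Unless P = PSPACE, no efficiently testable condition describes that set.

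The quadratic error bound also depends on the target being totally ranked. EDCD can succeed on other targets after doubly exponentially many expected errors. With numerical ranking values, its chance of success on one fixed finite language cannot be computed. A derivation of total ranking from learning therefore needs a different treatment of tied constraints, or substantive assumptions about what constraints there are.

### 7.2 Further Questions

The constraints built here are artificial. It remains to be seen whether linguistically motivated constraint sets admit tie-free languages that EDCD learns and no total ranking generates.

Theorem (23) needs the open convention: under the closed one, the learner is a finite Markov chain and the probability is a computable rational. The proof also relies on the frequencies of the data. Under the open convention, learning from every text is PSPACE-hard by (16), but whether it is decidable is not settled here.

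## References

Boersma, P. 2009. Some correct error-driven versions of the Constraint Demotion algorithm. *Linguistic Inquiry* 40, 667–686.

Chatziafratis, V., T. Roughgarden and J. R. Wang. 2019. On the computational power of online gradient descent. *Proceedings of COLT*. arXiv:1807.01280.

Di Luna, G. A., P. Flocchini, N. Santoro, G. Viglietta and Y. Yamauchi. 2020. Mobile RAM and shape formation by programmable particles. arXiv:2002.03384.

Durand-Lose, J. 2005. Abstract geometrical computation: Turing-computing ability and undecidability. *Proceedings of Computability in Europe*.

Magri, G. 2012. Convergence of error-driven ranking algorithms. *Phonology* 29, 213–269.

Magri, G. 2016. Noise robustness and stochastic tolerance of OT error-driven ranking algorithms. *Journal of Logic and Computation* 26.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Prince, A. and P. Smolensky. 1993. *Optimality Theory: Constraint Interaction in Generative Grammar*. Technical report, Rutgers University and University of Colorado.

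Savitch, W. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 177–192.

Soloveichik, D., M. Cook, E. Winfree and J. Bruck. 2008. Computation with finite stochastic chemical reaction networks. *Natural Computing* 7, 615–633.

Stockmeyer, L. and A. Meyer. 1973. Word problems requiring exponential time. *Proceedings of STOC*, 1–9.

Tesar, B. 1995. *Computational Optimality Theory*. Ph.D. dissertation, University of Colorado.

Tesar, B. and P. Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29, 229–268.
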